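# A CROSSTALK THRESHOLD FOR BIAS-FREE SHARED ATTENTION CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of two scalar attention heads shows that the number of equal-weight prompt records needed for a fixed response grows exponentially with the attention gain. We determine how far this phenomenon extends. We consider one frozen layer with arbitrary key and value maps, no logit biases and queries in a ball. Each head is given a continuous target that vanishes at the origin. To the layer we attach one number, its *crosstalk* $\kappa$. If $\kappa<1$, every target can be approximated with a number of records independent of the gain. If $\kappa>1$, some targets cannot be approximated at all, and every target that moves a certain output coordinate needs exponentially many records at small tolerance. For Gaussian layers with $H$ heads of width $d$ and model width $Hd$, with probability tending to one as $d\to\infty$, the exponential case occurs for $H\le2$ and the bounded case for each $H\ge3$. With Gaussian keys and full-rank value maps, confining records to a subspace of dimension below $2d$ forces the exponential case, whereas dimension $11d$ gives the bounded case with high probability. For three scalar heads, we give an example in which the top-eigenspace restriction turns a bounded count into an exponential one.

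## 1 INTRODUCTION

A soft prompt (Lester et al., 2021) is a list of records that all heads of a frozen layer read through their own projections. A record meant for one head therefore also shows a key to every other head. Anonymous (2026) introduced a model in which the cost of this sharing can be counted. Two scalar heads with a coupled value map must produce $\tanh q$ under attention gain $m$. At small tolerance this takes $e^{\Theta(m)}$ equal-weight records, and confining the records to the top eigenspace of the value map increases the exponent. That paper computes both exponents and leaves general value maps and multi-head theorems open.

Two questions decide how far those results can be taken. Which layers obey an exponential lower bound? And how much can an eigenspace restriction cost?

We study both for a single bias-free layer in which every head's output is prescribed on a ball of queries. The answers depend on how large a key a record must show to the other heads when it gives one head a chosen key and zero value. Optimizing the norms in which keys are measured gives a number $\kappa$ (Section 2). Below one, each head can be given records that it retrieves in preference to all others. Above one, the log-partition function obeys a maximum principle that no choice of records can evade.

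The two-head example has $\kappa>1$, as do typical wide Gaussian layers with two heads. With three or more heads, such layers typically have $\kappa<1$. Thus the exponential lower bound for unrestricted records fails for them, although it holds for records in a small subspace.

Our contributions are:

1. **A threshold for arbitrary key and value maps.** Counts are bounded in the gain for $\kappa<1$. For $\kappa>1$, an exponential converse holds and universality fails. If the heads' keys are linearly independent, universality is equivalent to $\kappa<1$ (Section 3).
2. **Two heads versus three.** For fixed $H$ and large $d$, a Gaussian layer of width $Hd$ is, with high probability, universal exactly when $H\ge3$ (Section 4.1).
3. **The dimension at which restriction stops costing an exponential factor.** For Gaussian keys, full-rank value maps and large $d$, it lies between $2d$ and $11d$ (Section 4.2).
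4. **Bounded versus exponential counts for scalar heads**, in a tolerance window of the original model and at all small tolerances in a three-head model (Section 4.3).

## 2 THE COUNTED MULTI-HEAD INTERFACE

Records lie in a Euclidean space $E$. Head $h\in\{1,\dots,H\}$ has nonzero linear maps $K_h:E\to\mathbb R^{d_h}$ and $V_h:E\to\mathbb R^{e_h}$. We take each map to be onto, replacing its codomain by its range if necessary. The keys are *independent* if the stacked map $(K_1,\dots,K_H)$ is onto.

A library is a multiset $z_1,\dots,z_N\in E$. At gain $m\ge1$, head $h$ returns

$$F_h(q)=\frac{\sum_i e^{m\langle q,K_hz_i\rangle}\,V_hz_i}{\sum_i e^{m\langle q,K_hz_i\rangle}},\qquad |q|\le1. \tag{1}$$

A *target* is a tuple $g=(g_h)$ of continuous maps from these unit balls to $\mathbb R^{e_h}$ with $g_h(0)=0$. The last condition fixes an offset: always $F_h(0)=V_h\bar z$ for the mean record $\bar z$, and translating the library only translates the outputs.

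Let $N(m,\delta,g)$ be the least size of a library with $|F_h(q)-g_h(q)|\le\delta$ for all $h$ and $q$, or $\infty$ if none exists. Repeated records are counted and record norms are unrestricted. The layer is *universal* if this number is finite for all $m$, $g$ and $\delta>0$. The analog of the target $\tanh q$ is

$$g^z_h(q)=\tanh\langle q,K_hz\rangle\;V_hz,\qquad z\in E. \tag{2}$$

**Crosstalk.** If some pair $(K_h,V_h)$ is not jointly onto, put $\kappa=\infty$. Otherwise, for a tuple $n=(n_h)$ of norms on the key spaces, define the seminorms

$$(Tn)_h(x)=\min\Big\{\max_{j\ne h}n_j(K_jz):\ K_hz=x,\ V_hz=0\Big\},$$

where an empty maximum is zero, and set

$$\kappa=\inf\{\lambda>0:\ Tn\le\lambda n\text{ for some tuple of norms }n\}. \tag{3}$$

A change of basis in a key space does not affect $\kappa$. Our results therefore also cover ellipsoids of queries, such as the image of a ball under a query projection.

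**Scalar heads.** Suppose head $h$ has key $z_h$ and value $(Wz)_h$, where $W$ is an irreducible $H\times H$ matrix with nonzero diagonal and $H\ge2$. For $n_h(x)=|x|/c_h$, the inequality $Tn\le\lambda n$ reads

$$|W_{hh}|c_h\le\lambda\sum_{j\ne h}|W_{hj}|c_j .$$

By the Collatz–Wielandt formula, $1/\kappa$ is the Perron root of the matrix with zero diagonal and off-diagonal entries $|W_{hj}/W_{hh}|$. So $\kappa>1$ is generalized strict diagonal dominance. The value map of Anonymous (2026) has rows $(1+\epsilon,-\epsilon)$ and $(-\epsilon,1+\epsilon)$, which gives $\kappa=1+1/\epsilon$.

**What is being controlled.** We prescribe each head's output. Up to constants in the tolerance, this is the same as prescribing the layer's output through an invertible output projection. Our constructions consequently work for any linear readout. Theorem 2 does not cover a readout that averages the heads; Section 4.3 treats two such models separately.

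## 3 BOUNDED OR EXPONENTIAL COUNTS

**Theorem 1 (Bounded counts below the threshold).** *Suppose $\kappa<1$. For every target $g$ and $\delta>0$ there are $N_0$ and $R_0$ such that, at every gain $m\ge1$, some library of $N_0$ records of norm at most $R_0$ has error at most $\delta$.*

*The conclusion persists if the heads also attend to a bounded number of arbitrary context tokens of bounded norm. In that case $N_0$, $R_0$ and the library depend on these two bounds, but not on the tokens.*

**Theorem 2 (Exponential counts above the threshold).** *Suppose $1<\kappa\le\infty$. There are a head $h_0$ and a nonzero $b_0\in\mathbb R^{e_{h_0}}$ for which the following hold.*

*(a) If $\langle b_0,g_{h_0}\rangle$ is not identically zero, there are $c,\delta_0>0$ such that $N(m,\delta,g)\ge e^{cm}$ for all $m\ge1$ and $\delta\le\delta_0$.*

*(b) For almost every $z\in E$ there are $c,\delta_0>0$ such that $e^{cm}\le N(m,\delta,g^z)\le2^m$ for all integers $m\ge1$ and all $\delta\le\delta_0$.*

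*(c) There are a target $g$ and $\delta>0$ with $N(m,\delta,g)=\infty$ at every gain.*

*If the keys are independent, (c) also holds at $\kappa=1$. Such a layer is therefore universal if and only if $\kappa<1$.*

**Reading the theorems.** The two statements cover every layer with $\kappa\neq1$. For these layers, universality at unlimited length already implies counts bounded in the gain.

The assumption at $\kappa=1$ cannot be dropped. Two heads with $K_1=K_2$ and $(K_1,V_1,V_2)$ onto have $\kappa=1$. Yet they act as a single head of crosstalk zero, so they are universal.

### 3.1 Why large crosstalk costs records: a maximum principle

All heads read the gradient of one convex function,

$$\Psi(\theta)=\frac1m\log\Big(\frac1N\sum_ie^{m\langle\theta,z_i-\bar z\rangle}\Big),\qquad F_h(q)-F_h(0)=V_h\nabla\Psi(K_h^\top q). \tag{4}$$

For $\kappa>1$, duality in (3) produces a convex set $\mathcal P$ whose extreme points have the form $K_h^\top u$. At a maximizer of $\Psi$ on $r\mathcal P$, the output of the corresponding head bounds $\Psi/r$. Outputs are small near the origin, so $\Psi$ must be nearly flat there.

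A nonzero response in direction $b_0$, on the other hand, requires a record far from the mean. Such a record is compatible with flatness only if it makes up an exponentially small fraction of the library.

### 3.2 Construction mechanism

For $\kappa<1$, we give each head records whose keys form the vertices of a polytope. The records of other heads show keys in a strictly smaller copy of that polytope, so the head's own records win in every query direction. Each vertex carries the same palette of values, selected by key offsets of size $1/m$.

This separation disappears at queries of size $1/m$, where attention is spread over all records. We repair it with *ballast*: copies of the zero record that absorb attention until the head's own records take over. The number of copies does not depend on $m$.

## 4 GAUSSIAN LAYERS AND EIGENSPACE RESTRICTION

### 4.1 Two heads versus three

A *standard Gaussian layer* has $E=\mathbb R^{Hd}$ and $d_h=e_h=d$, and all entries of all $K_h,V_h$ are independent standard normal variables. Its stacked key map is almost surely invertible, so no value can change while all keys stay fixed. We write $o_P(1)$ for a term tending to zero in probability.

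**Theorem 3 (Three heads are necessary and sufficient).** *Fix $H$ and let $d\to\infty$. A standard Gaussian layer satisfies*

$$\kappa=\infty\ \ (H=1),\qquad \kappa\ge(5/4)^{1/4}-o_P(1)\ \ (H=2),\qquad \kappa\le\frac1{H-1}+o_P(1)\ \ (H\ge3).$$

*With probability tending to one, Theorem 2 applies if $H\le2$ and Theorem 1 applies if $H\ge3$.*

For $H\ge3$ we do not exhibit the norms in (3). Large crosstalk would yield convex bodies, each containing a Minkowski sum of linear images of the other $H-1$. The linear maps nearly preserve volume radius, so the Brunn–Minkowski inequality rules this out. For $H=2$ there is only one summand, and the question becomes one about eigenvalues.

### 4.2 The dimension of an affordable subspace

For a subspace $S\subset E$, let $\kappa(S)$ be the crosstalk of the layer with maps $K_h|_S$ and $V_h|_S$. Let $N_S$ be the least count when all records lie in $S$.

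**Theorem 4 (Subspace threshold).** *Fix maps $V_h:E\to\mathbb R^d$ and a subspace $S$ of dimension $k\ge1$ on which each $V_h$ has rank $\min\{k,d\}$. Let the $K_h:E\to\mathbb R^d$ be independent standard Gaussian matrices.*

*(a) If $k<2d$, then $\kappa(S)=\infty$ almost surely.*

*(b) If $k\ge11d$, then $\kappa(S)\le0.98$ with probability at least $1-H^2e^{-d/800}$.*

The subspace may depend on the value maps, so their eigenspaces are allowed. The sufficient dimension $11d$ does not grow with $H$ as long as $\log H=o(d)$.

**Corollary 5 (Bounded versus exponential).** *Fix $H\ge3$. With probability tending to one as $d\to\infty$, a standard Gaussian layer has the following property. Let $S$ be spanned by the top $k$ eigenvectors of $\sum_hV_h^\top V_h$, where $1\le k<2d$. For almost every $z\in S$ and every sufficiently small $\delta>0$, as the integer $m\to\infty$,*

$$N(m,\delta,g^z)=O(1),\qquad N_S(m,\delta,g^z)=e^{\Theta(m)}.$$

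### 4.3 The scalar interface with an averaged readout

We now use the model of Anonymous (2026), with coordinates divided by $m$. Records lie in $[-1,1]^H$, and head $h$ has logit $mqz_h$ and value $(Wz)_h$. The average of the heads must be within $\delta$ of $\tanh q$ on $[-Q,Q]$. Put

$$t=\tanh Q,\qquad A=1+2\epsilon,\qquad J(s)=s\operatorname{artanh}s+\tfrac12\log(1-s^2).$$

For its two-head value map, with mandatory anchors $\pm(1,1)/m$, that paper proves that the restricted count has exponent $J([t-2\delta]_+)/A$. It also proves that the unrestricted exponent vanishes for $\delta\ge t/(A+1)$, without deciding whether the count is then bounded or even polynomial.

**Proposition 6 (Scalar separations).** *The following hold as $m\to\infty$.*

*(a) In that two-head model, $O(1)$ unrestricted records suffice for each $\delta>t/(A+1)$. For $t/(A+1)<\delta<t/2$, the restriction therefore turns a bounded count into an exponential one.*

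*(b) Take $H=3$ and the positive definite map $W=I+2\cdot\mathbf 1\mathbf 1^\top$, without anchors. For each $\delta>0$, $O(1)$ unrestricted records suffice. Records in the top eigenspace of $W$ require $\log N\ge\frac m7J([t-2\delta]_+)$.*

## 5 RELATIONSHIP TO PRIOR WORK

**Counted records.** The closest work is Anonymous (2026). From it we take the counting problem, the use of convexity of the joint log-partition function, and the idea of a palette of nearly equal keys with different values. The lower bound in Proposition 6(b) is its entropy-area argument. That paper obtains exact exponents for one family of layers and shows that its gap survives small perturbations of the value map. We obtain the order of growth for arbitrary maps off the threshold. Raikova (2026) counts the keys a scalar head needs to realize a finite attention table, a setting without sharing between heads.

**Universality of prompting.** Wang et al. (2023), Petrov et al. (2024a) and Hu et al. (2025) prove universality for specially constructed weights. Hsu & Lai (2026) treat one random head, under a rank condition that lets a record set its logits, a bias and its value independently. They also obtain approximation rates, which we do not pursue. Without the bias, their type of condition corresponds to our case $H=1$, $\kappa=0$. Setting all keys and values independently would require width $2Hd$. Theorem 3 works at width $Hd$, and Theorem 4 inside a subspace of dimension $11d$.

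**Limitations of prompting.** The one-layer obstructions of Wang et al. (2023) and Meyer et al. (2025) compare inputs that share a token but differ in context. Petrov et al. (2024b) show that a prefix preserves relative attention among context tokens. Theorem 2(c) is an obstruction for functions of the query alone.

**Classical ingredients.** Definition (3) is a Collatz–Wielandt number of an order-preserving homogeneous map (Akian et al., 2011). Lemma 9 follows the usual perturbation argument of that theory. Its extremal seminorms are relatives of the norms of Barabanov (1988) and the invariant convex bodies of Protasov (1997). Our palette is a Bernstein polynomial. We claim none of these tools as new.

## 6 DISCUSSION, LIMITATIONS, AND CONCLUSION

**What the result says.** Deriving keys and values from one record need not cost an exponential factor, even when the keys determine the record. The cost arises when fixing one head's value forces keys on other heads that compete with their own records. Additional heads give more places to spread that correction, and a small record subspace removes the room to make it.

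**Limitations.** The results concern one layer without record normalization, with queries that surround the origin. The converse does not include query-dependent context tokens. The bounded count can be very large as a function of $d$ and $1/\delta$, and the record norms depend on the target, the tolerance and the layer. We make no claim about trained weights. The sharp constant between $2$ and $11$ in Theorem 4 remains open, as does a full description of counts at $\kappa=1$.

**Conclusion.** In this interface, an exponential lower bound holds for every layer with $\kappa>1$ and for none with $\kappa<1$. For wide standard Gaussian layers, the boundary falls between two and three heads.

## GUIDE TO THE APPENDICES

| Result | Appendix |
|---|---|
| Theorem 1 | A: palette and ballast |
| Theorem 2 | B: extremal seminorms and the maximum principle |
| Theorem 3 | C: determinants, volumes and eigenvalues |
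| Theorem 4, Corollary 5 | D: subspaces |
| Proposition 6 | E: scalar constructions |

## A THE BOUNDED CONSTRUCTION

### A.1 Step 1. An equal-weight palette

**Lemma 7.** *Let $g$ be continuous on a closed ball centered at $0\in\mathbb R^d$, and let $\eta>0$. There is a finite family $(a_\sigma,v_\sigma)$, with each $v_\sigma$ in the range of $g$, such that throughout the ball*

$$\sum_\sigma e^{\langle q,a_\sigma\rangle}\ge1,\qquad\left|\frac{\sum_\sigma e^{\langle q,a_\sigma\rangle}v_\sigma}{\sum_\sigma e^{\langle q,a_\sigma\rangle}}-g(q)\right|\le\eta .$$

*Proof.* Rescale so that the radius is one. Let $\sigma=(\sigma_1,\dots,\sigma_p)$ range over $(\{\pm1\}^d)^p$, and put $a_\sigma=\sum_i\sigma_i$. The partition sum is $\prod_k(2\cosh q_k)^p\ge1$. Under the normalized weights the signs are independent, and $\mathbb E|a_\sigma/p-\tanh q|^2\le d/p$, where $\tanh$ acts coordinatewise.

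Let $\pi$ clip each coordinate to $[-\tanh1,\tanh1]$, apply $\operatorname{artanh}$, and project onto the unit ball. This map is Lipschitz, and $\pi(\tanh q)=q$ on the ball. Put $v_\sigma=g(\pi(a_\sigma/p))$. Chebyshev's inequality and uniform continuity of $g\circ\pi$ give the claim for large $p$. □

### A.2 Step 2. The effect of ballast

**Lemma 8.** *Fix a head, a query, $\tau\ge0$ and $0<\gamma<1$. Suppose the head attends to:*

- *its own records, with partition sum $Z\ge e^\tau$ and weighted mean value $\bar v$;*
- *$M\ge1$ zero records;*
- *at most $\ell$ foreign vectors, each with logit at most $\gamma\tau$.*

*If all values have norm at most $D$, the output $F$ satisfies*

$$|F-\vartheta\bar v|\le2D\ell M^{\gamma-1},\qquad \vartheta=\frac Z{Z+M}\ge1-Me^{-\tau}.$$

*Proof.* Without the foreign vectors the output is $\vartheta\bar v$. Since $e^{\gamma\tau}M^{1-\gamma}\le e^\tau+M$, their attention mass is at most $\ell M^{\gamma-1}$. They change the output by at most $2D$ times that mass. □

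### A.3 Step 3. Assign records to heads

Choose $\lambda\in(0,1)$ and norms with $Tn\le\lambda n$. Take a finite symmetric subset $X_h$ of the unit ball of $n_h$ whose convex hull contains $\sqrt\lambda$ times that ball. Its support function satisfies

$$s_h(q):=\max_{x\in X_h}\langle q,x\rangle\ge c|q|$$

for a common $c>0$. For each $x\in X_h$ there is $z_{h,x}\in E$ with

$$K_hz_{h,x}=x,\qquad V_hz_{h,x}=0,\qquad K_jz_{h,x}\in\sqrt\lambda\,\operatorname{conv}X_j\quad(j\ne h).$$

Let $R_h$ be a linear right inverse of $(K_h,V_h)$. Let $(a_{h\sigma},v_{h\sigma})$ be a palette for $g_h$ of accuracy $\delta/4$. For a scale $\Lambda\ge1$ chosen below, the own records of head $h$ are

$$\Lambda z_{h,x}+R_h(a_{h\sigma}/m,\,v_{h\sigma})\qquad\text{for all }x\in X_h\text{ and all }\sigma. \tag{5}$$

The library consists of these records for all heads, together with $M$ zero records. Let $\ell$ be the number of records in (5), over all heads, plus the allowed number of context tokens. It depends on neither $m$ nor $\Lambda$.

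### A.4 Step 4. Choose constants independently of the gain

In head $h$, record (5) has weight $e^{m\Lambda\langle q,x\rangle}e^{\langle q,a_{h\sigma}\rangle}$ and value $v_{h\sigma}$. The sum over $x$ cancels in the weighted mean. Hence $|\bar v-g_h(q)|\le\delta/4$, and $Z\ge e^\tau$ with $\tau=m\Lambda s_h(q)$.

Let $B$ bound the norms of the context tokens' keys and of all $K_hR_j(a_{j\sigma}/m,v_{j\sigma})$, uniformly in $m\ge1$. Every foreign logit is at most $\sqrt\lambda\,\tau+mB|q|$. Fix $\gamma\in(\sqrt\lambda,1)$. This bound is at most $\gamma\tau$ once $\Lambda c(\gamma-\sqrt\lambda)\ge B$.

All values have norm at most $C\Lambda$, with $C\ge1$ independent of $m$ and $\Lambda$. Set

$$M=\big\lceil(8C\Lambda\ell/\delta)^{1/(1-\gamma)}\big\rceil .$$

Lemma 8 gives

$$|F_h(q)-g_h(q)|\le\frac\delta2+\min\{1,Me^{-m\Lambda c|q|}\}\,|g_h(q)|. \tag{6}$$

Choose $r>0$ so that every $|g_h(q)|\le\delta/2$ for $|q|\le r$. This settles the small queries. For $|q|\ge r$, the last term of (6) is at most $Me^{-\Lambda cr}\|g_h\|_\infty$. Since $M$ grows polynomially in $\Lambda$, a sufficiently large $\Lambda$ makes this at most $\delta/2$.

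None of these choices depends on $m$, and the records (5) are bounded uniformly in $m\ge1$. This proves Theorem 1. □

## B THE CONVERSE

### B.1 Step 1. Extremal seminorms

**Lemma 9.** *Suppose $\kappa>0$. Put $\lambda=\kappa$ if $\kappa$ is finite, and $\lambda=2$ otherwise. There are seminorms $n_h\le|\cdot|$, not all zero, such that*

$$\lambda\,n_h(K_hz)\le\max_{j\ne h}n_j(K_jz)\qquad\text{for all }h\text{ and all }z\in\ker V_h. \tag{7}$$

*Proof.* If $\kappa=\infty$, some $K_h(\ker V_h)$ is a proper subspace. Let $n_h$ be the distance to it, and let the other seminorms vanish.

Otherwise fix $\mu>\kappa$. Starting from the Euclidean norms, iterate $n\mapsto|\cdot|+Tn/\mu$. The iterates increase because $T$ preserves order. To bound them, choose norms $n'$ and $\mu'<\mu$ with $Tn'\le\mu'n'$, scaled so that $(1-\mu'/\mu)n'\ge|\cdot|$. By induction, every iterate is at most $n'$.

By Dini's theorem the iterates converge uniformly on unit spheres to norms $n^\mu$. They thus lie between $(1-o(1))n^\mu$ and $n^\mu$. Monotonicity and homogeneity of $T$ allow passage to the limit, giving

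$$n^\mu=|\cdot|+Tn^\mu/\mu .$$

Let $D_\mu=\max_h\max_{|x|=1}n_h^\mu(x)$. Then $Tn^\mu\le\mu(1-1/D_\mu)n^\mu$, so $\kappa\le\mu(1-1/D_\mu)$. Since $\kappa>0$, this forces $D_\mu\to\infty$ as $\mu\downarrow\kappa$.

The functions $n_h^\mu/D_\mu$ are 1-Lipschitz. Along a subsequence they converge uniformly on unit spheres to seminorms, not all zero. For $z\in\ker V_h$,

$$\max_{j\ne h}n_j^\mu(K_jz)\ge(Tn^\mu)_h(K_hz)=\mu\big(n_h^\mu(K_hz)-|K_hz|\big).$$

Divide by $D_\mu$ and take the limit. □

### B.2 Step 2. Dualize

For the rest of this appendix $\kappa\ge1$, so $\lambda\ge1$. With the seminorms of Lemma 9, define

$$P_h=\{u:\langle u,x\rangle\le n_h(x)\text{ for all }x\},\qquad\mathcal P=\operatorname{conv}\bigcup_hK_h^\top P_h .$$

These sets are compact, convex and symmetric, and each $P_h$ lies in the unit ball. The support function of $\mathcal P$ is $\nu(z)=\max_hn_h(K_hz)$, so $\mathcal P\ne\{0\}$.

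Let $\partial P_h$ be the relative boundary of $P_h$, which is empty if $P_h=\{0\}$. It is compact and omits $0$. An extreme point $\theta$ of $\mathcal P$ has $s\theta\notin\mathcal P$ for every $s>1$. Hence $\theta=K_h^\top u$ for some $h$ and $u\in\partial P_h$.

Fix $h$ and $u\in P_h$. By (7), on $\ker V_h$ the functional $z\mapsto\lambda\langle u,K_hz\rangle$ is dominated by the seminorm $\max_{j\ne h}n_j(K_jz)$. The Hahn–Banach theorem extends it to a functional $\langle w,\cdot\rangle$ on $E$ with the same bound. The vector $\lambda K_h^\top u-w$ is orthogonal to $\ker V_h$. Therefore, for some $b$,

$$w=\lambda K_h^\top u-V_h^\top b,\qquad\langle w,z\rangle\le\max_{j\ne h}n_j(K_jz)\quad\text{for all }z\in E. \tag{8}$$

In particular, $w\in\mathcal P$ and $V_h^\top b\in(\lambda+1)\mathcal P$. Since each $V_h^\top$ is injective, $|b|\le\beta$ for a constant $\beta$ depending only on the layer.

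### B.3 Step 3. The maximum principle

Take any library of error at most $\delta$, and put $G_h=F_h-F_h(0)$. Then $|G_h-g_h|\le2\delta$. The function $\Psi$ in (4) is convex, and Jensen's inequality gives $\Psi\ge\Psi(0)=0$.

For $0<r\le1$, let $\varphi(r)=\max_{r\mathcal P}\Psi$. The maximum is attained at an extreme point $\theta=rK_h^\top u$ with $u\in\partial P_h$. Take $w$ and $b$ from (8). Since $rw\in r\mathcal P$, convexity and (4) give

$$0\ge\Psi(rw)-\Psi(\theta)\ge\langle\nabla\Psi(\theta),rw-\theta\rangle=(\lambda-1)\langle\nabla\Psi(\theta),\theta\rangle-r\langle b,G_h(ru)\rangle .$$

Convexity also gives $\langle\nabla\Psi(\theta),\theta\rangle\ge\Psi(\theta)$. Consequently, for this $h$, $u$ and $b$,

$$(\lambda-1)\varphi(r)\le r\langle b,G_h(ru)\rangle. \tag{9}$$

### B.4 Step 4. Count the records

Suppose $\kappa>1$, so that $\lambda>1$. Fix an extreme point $\theta_0=K_{h_0}^\top u_0$ of $\mathcal P$, and let $b_0$ be its vector in (8). These choices depend only on the layer. Since $\lambda\theta_0\notin\mathcal P$, we have $b_0\ne0$.

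Put $\nu_*=\max_i\nu(z_i-\bar z)$. Every gradient of $\Psi$ is a convex combination of centered records, and $V_{h_0}^\top b_0\in(\lambda+1)\mathcal P$. Hence

$$|\langle b_0,G_{h_0}(q)\rangle|\le(\lambda+1)\nu_*\qquad\text{for all }q.$$

Keeping a single summand in (4) gives $\varphi(r)\ge r\nu_*-m^{-1}\log N$.

Write $\alpha=\max_{|q|\le1}|\langle b_0,g_{h_0}(q)\rangle|$ and $\omega(r)=\max_h\max_{|q|\le r}|g_h(q)|$. Combining the last two bounds with (9) yields

$$\frac{\log N}m\ge r\left(\frac{\alpha-2\beta\delta}{\lambda+1}-\frac{\beta(\omega(r)+2\delta)}{\lambda-1}\right),\qquad0<r\le1. \tag{10}$$

If $\alpha>0$, the right side is positive for small $r$ and $\delta$, because $\omega(r)\to0$. This proves (a).

The target $g^z$ has $\alpha>0$ whenever $K_{h_0}z\ne0$ and $\langle b_0,V_{h_0}z\rangle\ne0$, which holds for almost every $z$. For integer $m$, the $2^m$ records $(\sigma_1+\dots+\sigma_m)z/m$, with $\sigma_i=\pm1$, realize $g^z$ exactly. This proves (b).

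### B.5 Step 5. Targets that no library approximates

Suppose again that $\kappa>1$. Choose a continuous $g_{h_0}$ that vanishes on $\{0\}\cup\partial P_{h_0}$ and equals $b_0$ at $u_0/2$. Let all other targets vanish. At $r=1$, inequality (9) gives $\varphi(1)\le2\beta\delta/(\lambda-1)$.

The point $\xi=V_{h_0}^\top b_0/(\lambda+1)$ lies in $\mathcal P$. Convexity and $\Psi\ge0$ therefore give

$$\varphi(1)\ge\Psi\Big(\frac{\theta_0+\xi}2\Big)\ge\frac12\langle\nabla\Psi(\theta_0/2),\xi\rangle\ge\frac{|b_0|^2-2\beta\delta}{2(\lambda+1)} .$$

The two bounds conflict for small $\delta$, regardless of $m$ and $N$. This proves (c).

Finally, suppose $\kappa=1$ and the keys are independent. Choose linear maps $L_h$ with $K_hL_h=I$ and $K_jL_h=0$ for $j\ne h$. Testing (8) on $\pm L_hu$ shows that $\langle w,L_hu\rangle=0$, so $\langle b,V_hL_hu\rangle=|u|^2$.

For the target $g_h(q)=-V_hL_hq$, inequality (9) at $r=1$ now gives $0\le-|u|^2+2\beta\delta$ for some $u\in\partial P_h$. These boundaries are bounded away from $0$, so this is impossible for small $\delta$. Theorem 2 follows. □

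## C STANDARD GAUSSIAN LAYERS

### C.1 Step 1. A determinant estimate

**Lemma 10.** *Let $G$ be a real standard Gaussian $d\times p$ matrix, and let $U$ be a fixed complex $p\times d$ matrix of rank $d$. Then*

$$Y=\log\frac{|\det GU|^2}{d!\,\det U^*U}\qquad\text{satisfies}\qquad\mathbb E|Y|\le4+2\log d .$$

*Proof.* We may assume $U^*U=I$. The quantity $|\det GU|^2$ is the product of the squared distances from each row to the complex span of the preceding rows.

Given the preceding rows, the $i$th factor is a quadratic form in a real standard Gaussian vector. Its matrix is the real part of a Hermitian projection of rank $k=d-i+1$. The factor thus has the law of $\sum_jc_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables, $0\le c_j\le1$ and $\sum_jc_j=k$. It is almost surely positive, so the rank statement holds inductively. Its conditional mean is $k$, so $\mathbb Ee^Y=1$.

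The function $\mathbb E\log\sum_jc_j\xi_j^2$ is concave in $c$. Its minimum is therefore attained when $k$ weights equal one and the rest vanish. With $\psi$ the digamma function, that minimum is

$$\psi(k/2)+\log2\ge\log k-2/k,$$

because $\psi(x)\ge\log x-1/x$. Hence $\mathbb EY\ge-2(1+\log d)$. Now use $|Y|=2Y_+-Y\le2e^Y-Y$. □

### C.2 Step 2. Use the keys as coordinates

For $H=1$, the map $(K_1,V_1)$ cannot be onto, so $\kappa=\infty$.

Let $H\ge2$ and condition on the keys. Let $L_j$ have orthonormal columns spanning $\bigcap_{h\ne j}\ker K_h$. Every record is uniquely $z=\sum_jL_jx_j$ with $x_j\in\mathbb R^d$. After a change of basis in each key space, $x_j$ is the key of head $j$. Put

$$W_{hj}=V_hL_j,\qquad B_{hj}=W_{hh}^{-1}W_{hj}.$$

Each $W_{hj}$ is a standard Gaussian matrix, and these blocks have a joint density. Almost surely they are all invertible, $\kappa$ is finite, and

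$$V_hz=0\iff x_h=-\sum_{j\ne h}B_{hj}x_j. \tag{11}$$

Lemma 10 gives

$$|\det B_{hj}|^{1/d}=1+o_P(1). \tag{12}$$

### C.3 Step 3. Three or more heads

There is nothing to prove if $\kappa=0$. Otherwise, Lemma 9 and (11) give seminorms, not all zero, with

$$\kappa\,n_h\Big(\sum_{j\ne h}B_{hj}x_j\Big)\le\max_{j\ne h}n_j(x_j)\qquad\text{for all }h\text{ and all }(x_j). \tag{13}$$

We first show that these are norms. Their null spaces satisfy $B_{hj}\mathcal N_j\subset\mathcal N_h$ for all $h\ne j$. They therefore have a common dimension, which is less than $d$. Moreover, $\mathcal N_1$ is invariant under both $B_{12}B_{21}$ and $B_{13}B_{31}$.

Almost surely these two matrices have no common nonzero proper invariant subspace. Indeed, the first has simple spectrum almost surely, and so has finitely many invariant subspaces. Fix every block except $W_{31}$. The values of $W_{31}$ for which the second matrix preserves a given nonzero proper subspace form a proper linear subspace, which has measure zero. It follows that every $\mathcal N_h=\{0\}$.

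Let $C_h$ be the unit ball of $n_h$. Inequality (13) says that $\kappa\sum_{j\ne h}B_{hj}C_j\subset C_h$. By the Brunn–Minkowski inequality,

$$\operatorname{vol}(C_h)^{1/d}\ge\kappa\sum_{j\ne h}|\det B_{hj}|^{1/d}\operatorname{vol}(C_j)^{1/d}.$$

Choose $h$ with the smallest volume and apply (12). This gives

$$\kappa\le\Big(\min_h\sum_{j\ne h}|\det B_{hj}|^{1/d}\Big)^{-1}=\frac1{H-1}+o_P(1).$$

### C.4 Step 4. Two heads

By (11), the condition $Tn\le\lambda n$ says that $B_{12}^{-1}$ and $B_{21}^{-1}$ have operator norm at most $\lambda$ between the normed key spaces. If $\zeta_1,\dots,\zeta_d$ are the eigenvalues of $B_{21}B_{12}$, then

$$\kappa^4\ge\max_i|\zeta_i|^{-2}. \tag{14}$$

Put $X=B_{12}$ and $U(\zeta)=\zeta L_2-L_1X$. The matrix $U(\zeta)$ has rank $d$ for every complex $\zeta$ and does not depend on $V_2$. The polynomial

$$p(\zeta)=\det V_2U(\zeta)=\det W_{22}\,\det(\zeta I-B_{21}B_{12})$$

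has roots $\zeta_i$. Write $\operatorname{Av}$ for the average over $|\zeta|=1$. Apply Jensen's formula, then Lemma 10 conditionally on $V_1$ and the keys. With Fubini's theorem this gives

$$\begin{aligned}\frac1d\sum_i\log_+|\zeta_i|^{-2}&=\frac1d\big(\operatorname{Av}\log|p|^2-\log|p(0)|^2\big)\\&=\frac1d\big(\operatorname{Av}\log\det U^*U-\log\det X^\top X\big)+o_P(1).\end{aligned} \tag{15}$$

Let $\Omega=L_1^\top L_2$ and $\Delta=I-\Omega^\top\Omega$. On the unit circle,

$$U^*U=(\zeta\Omega-X)^*(\zeta\Omega-X)+\Delta .$$

By the Cauchy–Binet formula, the determinant of the right side is a sum of squared moduli of polynomials in $\zeta$. Its logarithm is therefore subharmonic. The sub-mean inequality at $0$ and Minkowski's determinant inequality yield

$$\frac1d\operatorname{Av}\log\det U^*U\ge\frac1d\log\det(X^\top X+\Delta)\ge\log\big(|\det X|^{2/d}+(\det\Delta)^{1/d}\big). \tag{16}$$

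It remains to estimate $\det\Delta$, now using the randomness of the keys. Since $L_1$ spans $\ker K_2$, we have $I-L_1L_1^\top=K_2^\top(K_2K_2^\top)^{-1}K_2$. Thus

$$\det\Delta=\frac{\det(K_2L_2)^2}{\det K_2K_2^\top}.$$

The matrix $L_2$ can be chosen as a function of $K_1$ alone, so Lemma 10 applies to the numerator. The denominator has mean $\binom{2d}d\,d!\le4^d\,d!$ by the Cauchy–Binet formula. Markov's inequality now gives $(\det\Delta)^{1/d}\ge\frac14-o_P(1)$.

By (12) and (16), the left side of (15) is at least $\log\frac54-o_P(1)$. Then (14) gives $\kappa^4\ge\frac54-o_P(1)$, which proves Theorem 3. □

## D SUBSPACE RESTRICTIONS

**Proof of Theorem 4.** If $k<2d$, the ranks of $K_h|_S$ and $V_h|_S$ almost surely sum to $2\min\{k,d\}>k$. The pair cannot map onto the product of its ranges, which proves (a).

For (b) we use Davidson & Szarek (2001, Theorem II.13). For a standard Gaussian $a\times b$ matrix with $a\le b$, each of the singular value bounds

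$$s_{\min}\ge\sqrt b-\sqrt a-s,\qquad s_{\max}\le\sqrt b+\sqrt a+s$$

fails with probability at most $e^{-s^2/2}$. Take $s=\sqrt d/20$.

The space $S_h=S\cap\ker V_h$ has dimension at least $10d$. Except with probability $e^{-d/800}$, every $x\in\mathbb R^d$ therefore has a preimage $z$ under $K_h|_{S_h}$ that lies in the row space of that map and satisfies

$$|z|\le\frac{|x|}{(\sqrt{10}-1.05)\sqrt d}.$$

This row space has dimension $d$ and is independent of $K_j$ for $j\ne h$. Except with probability $e^{-d/800}$, the norm of $K_j$ on it is at most $2.05\sqrt d$. A union bound over these $H^2$ events, with Euclidean norms in (3), gives

$$\kappa(S)\le\frac{2.05}{\sqrt{10}-1.05}<0.98. \qquad\square$$

**Proof of Corollary 5.** Theorems 1 and 3 bound the unrestricted count.

The stacked value matrix maps $S$ onto the span of its top $k$ left singular vectors. This is a uniformly random $k$-dimensional subspace, so each $V_h|_S$ has rank $\min\{k,d\}$ almost surely. Conditionally on the value maps, Theorem 4(a) gives $\kappa(S)=\infty$.

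Now apply Theorem 2(b) with record space $S$. If $k<d$, its lower bound uses only queries in $K_hS$, and so also holds for the full ball. Its $2^m$ records lie in $S$ and are exact at every query. □

## E THE SCALAR CONSTRUCTIONS

### E.1 Two heads

Put $\Lambda=t/(A+1)$. Let $y(q)$ be $|\tanh q|$ clipped to $[\Lambda,A\Lambda]$. Since $t-A\Lambda=\Lambda$, clipping changes it by at most $\Lambda$ on $[-Q,Q]$. Write $y=\Lambda(1+\epsilon+\epsilon c)$, where $c$ is continuous with values in $[-1,1]$.

For $\gamma\in(0,1)$, take a palette $(a_\sigma,c_\sigma)$ for $\gamma c$ of accuracy $1-\gamma$. Give head 1 the records

$$(s\Lambda+a_\sigma/m,\ -s\Lambda c_\sigma),\qquad s=\pm1,$$

and give head 2 their coordinate swaps. Add the anchors and $M$ zero records. For large $m$ all records lie in the box, so all values have magnitude at most $A$.

The weights of a head's own records factor over $s$ and $\sigma$. Their mean value is therefore within $2\epsilon\Lambda(1-\gamma)+O(1/m)$ of $y(q)\tanh(m\Lambda q)$. Put $\tau=m\Lambda|q|$. Since $|c_\sigma|\le\gamma$, the other head's records have logits at most $\gamma\tau$. The anchors do too once $m\gamma\Lambda\ge1$.

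Given $\eta>0$, choose $\gamma$ close to one and then $M$ large. By Lemma 8, for all large $m$, each head is uniformly within $\eta$ of

$$\chi(q)\,\operatorname{sign}(q)\,y(q),\qquad\chi=\vartheta\tanh\tau\in[0,1].$$

On $|q|\le\operatorname{artanh}\Lambda$, both $\chi y$ and $|\tanh q|$ lie in $[0,\Lambda]$. On the rest of the interval, $\chi\to1$ uniformly as $m\to\infty$. The error is thus at most $\Lambda+\eta+o(1)$, with a count independent of $m$. Taking $\eta<\delta-\Lambda$ proves Proposition 6(a).

### E.2 Three heads

Fix $\Lambda\in(t,1)$ and a palette $(a_\sigma,v_\sigma)$ for $\tanh$ on $[-Q,Q]$ of accuracy $\delta/4$. For each $h$, $\sigma$ and $s=\pm1$, take the record whose $h$th coordinate is $x=s\Lambda+a_\sigma/m$ and whose other two coordinates equal $(v_\sigma-3x)/4$. Its value in head $h$ is exactly $v_\sigma$.

The other two coordinates have magnitude at most $(t+3\Lambda)/4+O(1/m)$. For large $m$ this is at most $\gamma\Lambda$ for a fixed $\gamma<1$, and all records lie in the box. Apply Lemma 8 with $\tau=m\Lambda|q|$, $D=7$ and a sufficiently large fixed $M$. Each head has error at most

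$$\delta/2+\min\{1,Me^{-m\Lambda|q|}\}\,|\tanh q|.$$

The last term tends to zero uniformly as $m\to\infty$, which proves the bounded count.

The eigenvalues of $W$ are $7,1,1$, and its top eigenspace is the diagonal. For records $x_i\mathbf 1$, the output is $7\Phi'(q)$, where

$$\Phi(q)=\frac1m\log\Big(\frac1N\sum_ie^{mqx_i}\Big).$$

We have $\Phi'(Q)\le\max_ix_i$ and $\Phi(Q)\ge Q\max_ix_i-m^{-1}\log N$. Since $\Phi'$ is nondecreasing, accuracy $\delta$ implies

$$\frac{\log N}m\ge\int_0^Q\big(\Phi'(Q)-\Phi'(s)\big)\,ds\ge\frac17\int_0^Q[t-2\delta-\tanh s]_+\,ds=\frac17J([t-2\delta]_+).$$

This proves Proposition 6(b). □
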